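# THE LIMIT OF NONPARAMETRIC MAXIMUM LIKELIHOOD ESTIMATORS FOR UNDOMINATED MIXTURES AND INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

Let $k(x,y)$ be a bounded kernel whose level sets form a Vapnik–Chervonenkis class, with $y$ in a compact metric space, and let $\Gamma$ be estimated by maximizing $\prod\int k(x_\nu,y)\Gamma(dy)$. The expected log-likelihood may be $-\infty$ for every $\Gamma$, as happens when continuous variables are observed exactly or partly exactly. For every distribution of the i.i.d. observations we find the limits of the fitted likelihoods and the set of all limits of asymptotic maximum likelihood estimators, with exponential bounds for the large deviation probabilities.

For data coarsened at random we deduce necessary and sufficient conditions for the true distribution to be one of these limits. This is done, under continuity assumptions, in two cases: (i) the observed null sets are pairwise disjoint; (ii) each of $d$ coordinates is observed exactly or up to an open interval. In case (ii) a finite-dimensional concave program decides between two alternatives. Either the true distribution is a limit whatever its density, or all asymptotic maximum likelihood estimators are inconsistent for an open dense set of densities.

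*Key words and phrases.* Maximum likelihood, consistency, large deviations, mixtures, censoring, coarsening at random.

## 1. The results

Let $X$ be a standard Borel space, $Y$ a compact metric space and $k:X\times Y\to[0,1]$ a Borel function. Let $\mathscr G$ be the set of probability measures on $Y$, with the weak topology, and put
$$m(x,\Gamma):=\int k(x,y)\,\Gamma(dy).$$
The observations $x_1,\dots,x_n$ are i.i.d. with an arbitrary law $P$. For $s\ge0$ let
$$\mathscr G_n(s):=\Big\{\Gamma\in\mathscr G:\ \prod_1^n m(x_\nu,\Gamma)\ge e^{-ns}\sup_{\Gamma'\in\mathscr G}\prod_1^n m(x_\nu,\Gamma')\Big\}.\tag{1.1}$$
An *asymptotic maximum likelihood sequence* is a sequence of estimators $\Gamma^{(n)}\in\mathscr G_n(s_n)$, with constants $s_n\to0$. We ask where such sequences go. The leading example is that of incomplete data: $x$ tells us that an unobserved variable lies in a set $K_x\subset Y$, and $k(x,y)=1\{y\in K_x\}$.

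Pfanzagl (1988, 1990) treated criteria which are concave, continuous and *positive*. He showed that the estimators approach the maximizer of the expected log-likelihood, with exponentially small error probabilities, even under a wrong model. See also van der Vaart and Wellner (2000) and Patilea (2001).

Positivity is lost as soon as a continuous variable is recorded exactly. The estimator of Kiefer and Wolfowitz (1956) is still defined by (1.1), but there is no expected log-likelihood to maximize. Sometimes it is consistent, as the Kaplan–Meier estimator is. It is inconsistent for star-shaped distributions [Barlow, Bartholomew, Bremner and Brunk (1972)] and for bivariate right censoring [Tsai, Leurgans and Crowley (1986), van der Laan (1996)]. It is also inconsistent for interval censored times with continuous marks, where Maathuis and Wellner (2008) obtained its limit from an explicit formula. These results concern one model at a time. Ours hold under the following two conditions.

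(1.2) The sets $\{x:k(x,y)>t\}$, $y\in Y$, $t\ge0$, form a Vapnik–Chervonenkis (VC) class.

(1.3) For $P$-a.a. $x$ there is $y\in Y$ with $k(x,y)>0$.

For incomplete data, (1.2) holds if the sets $K_x$ form a VC class. This covers boxes, half-spaces, affine subspaces and semialgebraic sets of bounded complexity.

Put $A_y:=\{x:k(x,y)>0\}$. Among the countable unions of such sets choose one of maximal probability. Call it $R$, and let $S:=X\setminus R$. Then $P(A_y\cap S)=0$ for every $y$, so that $m(\cdot,\Gamma)=0$ a.e. on $S$ for every fixed $\Gamma$. We call the observations in $R$ *regular* and those in $S$ *singular*. The partition is unique up to null sets.

For a continuous function $c>0$ on $Y$, let $W(c)$ be the set of Borel functions $w:X\to[0,\infty)$ such that, for every $j\ge0$ and $P^j$-a.a. $(z_1,\dots,z_j)\in S^j$,
$$\int_R w(x)k(x,y)\,P(dx)+\sum_{i=1}^j w(z_i)k(z_i,y)\le c(y)\quad\text{for all }y\in Y.\tag{1.4}$$
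The exceptional null set may not depend on $y$. Thus (1.4) takes account of the points at which several singular observations meet.

**PROPOSITION.** *Assume (1.2) and (1.3). There is a positive function $w_0\in W(1)$, unique up to null sets, such that*
$$P(w/w_0)\le1\quad\text{for all }w\in W(1).\tag{1.5}$$

We call a statement about the sample *exponentially certain* if there are $a>0$ and $\delta\in(0,1)$ such that, for every $n$, it holds outside a set of $P^n$-probability at most $a\delta^n$. Put
$$f_n(x,\Gamma):=\begin{cases}m(x,\Gamma),&x\in R,\\ n\,m(x,\Gamma),&x\in S,\end{cases}\qquad\quad\psi(t):=\Big(\frac{t-1}{t+1}\Big)^2 .$$

**THEOREM 1.** *Assume (1.2) and (1.3), and let $\varepsilon>0$. It is exponentially certain that, for all $s\ge0$ and all $\Gamma\in\mathscr G_n(s)$,*
$$\frac1n\sum_1^n\psi\big(w_0(x_\nu)f_n(x_\nu,\Gamma)\big)\le2s+\varepsilon\quad\text{and}\quad\int_R\psi\big(w_0\,m(\cdot,\Gamma)\big)\,dP\le2s+\varepsilon.\tag{1.6}$$

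So, apart from a vanishing fraction of the sample, the fitted likelihoods have just two orders of magnitude. They are asymptotic to $1/w_0(x_\nu)$ on $R$ and to $1/(nw_0(x_\nu))$ on $S$.

The estimator itself is described by the compact convex set
$$\mathscr L(P):=\{\Gamma\in\mathscr G:\ P(w/w_0)\le\Gamma(c)\text{ for all continuous }c>0\text{ and all }w\in W(c)\}.\tag{1.7}$$

**THEOREM 2.** *Assume (1.2) and (1.3). Then $\mathscr L(P)\ne\emptyset$, and the following holds for every open set $V\subset\mathscr G$.*

(a) *If $V\supset\mathscr L(P)$, there is $s>0$ such that $\mathscr G_n(s)\subset V$ is exponentially certain.*

(b) *If $V$ meets $\mathscr L(P)$, then for every $s>0$ it is exponentially certain that $V$ meets $\mathscr G_n(s)$.*

**COROLLARY.** *Assume (1.2) and (1.3).*

(i) *Every $\Gamma\notin\mathscr L(P)$ has a neighborhood which each asymptotic maximum likelihood sequence avoids with exponential certainty.*

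(ii) *Every $\Gamma\in\mathscr L(P)$ is the almost sure limit of some asymptotic maximum likelihood sequence.*

(iii) *If $\Gamma\in\mathscr L(P)$ and $k(x,\cdot)$ is $\Gamma$-a.e. continuous for $P$-a.a. $x\in R$, then $m(\cdot,\Gamma)=1/w_0$ a.e. on $R$.*

**REMARK 1.** Suppose that $P$ is generated by a true distribution $\Gamma_0$. All asymptotic maximum likelihood sequences are consistent if and only if $\mathscr L(P)=\{\Gamma_0\}$, and they then obey the large deviation bound (1.9) of Pfanzagl (1990).

We say that maximum likelihood is *Fisher consistent at* $\Gamma_0$ if $\Gamma_0\in\mathscr L(P)$. If this fails, no version of the estimator is consistent. If it holds, there may still be other limits, and the sequence in (ii) depends on the limit chosen. Suppose, however, that the continuity assumption in (iii) holds for all $\Gamma$, and that $\Gamma$ is determined by the values of $m(\cdot,\Gamma)$ a.e. on $R$. Then $\mathscr L(P)$ is a single point, and Fisher consistency is equivalent to consistency.

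We now decide when Fisher consistency holds for incomplete data. Let $k(x,y)=1\{y\in K_x\}$. Let $\eta$ have law $\Gamma_0$, and let the observation $\xi$ have law $P$, with $\eta\in K_\xi$. Our first criterion allows sets of any shape, under the following assumptions.

(1.8) For $P$-a.a. $x\in R$ we have $\Gamma_0(K_x)>0=\Gamma_0(\partial K_x)$, and the conditional law of $\eta$ given $\xi=x$ is $\Gamma_0(\cdot\mid K_x)$.

(1.9) For $P^2$-a.a. $(x,x')\in S^2$ the sets $K_x$ and $K_{x'}$ are disjoint.

The last part of (1.8) says that the regular observations are coarsened at random [Heitjan and Rubin (1991)]. It implies that
$$\pi(y):=\int_R\frac{1\{y\in K_x\}}{\Gamma_0(K_x)}\,P(dx)$$
is a version of the conditional probability of a regular observation, given $\eta=y$.

**THEOREM 3.** *Assume (1.2), (1.8) and (1.9). Maximum likelihood is Fisher consistent at $\Gamma_0$ if and only if $\pi\le1$ on $Y$ and*
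$$\pi(\eta)=\sup\{\pi(y):y\in K_\xi\}\quad\text{a.s. on }\{\xi\in S\}.\tag{1.10}$$

Our second criterion allows the singular sets to cross. Let $Y=[0,1]^d$, and write $y_J$ for the coordinates of $y$ with indices in $J\subset\{1,\dots,d\}$. An observation of *pattern* $J$ is a pair $x=(u,I)$, with $K_x=\{u\}\times I$. Here $u\in[0,1]^J$, and $I\subset[0,1]^{J^c}$ is a nonempty product of intervals which are open relative to $[0,1]$. Condition (1.2) holds automatically.

We assume coarsening at random. Given $\eta=y$, the observation has pattern $J$, exact part $u=y_J$ and box in $dI$ with probability
$$1\{y_{J^c}\in I\}\,\lambda_J(y_J,dI).\tag{1.11}$$
The $\lambda_J$ are kernels such that the pattern probabilities $p_J(y):=\lambda_J(y_J,\{I:y_{J^c}\in I\})$ add up to 1 for every $y$. We need one regularity condition.

(1.12) For every $J$ and every closed box $Q\subset[0,1]^{J^c}$, the function $u\mapsto\lambda_J(u,\{I:I\supset Q\})$ is lower semicontinuous.

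This framework includes right, left and interval censoring by continuously distributed times independent of $\eta$. It also includes coordinates missing at random with continuous probabilities.

For a vector $b=(b_J)_{J\neq\emptyset}$ with nonnegative entries, let $\|b\|$ be the largest value of $\sum b_J$ over families of pairwise disjoint nonempty sets $J$. Define $v(y)$ as the solution of the program
$$\text{maximize }\sum_{J\ne\emptyset}p_J(y)\log v_J\quad\text{subject to}\quad\|v\|\le1-p_\emptyset(y),\tag{1.13}$$
with $v_J(y):=0$ if $p_J(y)=0$. The criterion asks that $v_J$ be constant along the observed sets of pattern $J$:

(1.14) $v_J(y)=v_J(y')$ whenever $J\ne\emptyset$, $y_J=y'_J$ and $\lambda_J(y_J,\{I:y_{J^c}\in I,\ y'_{J^c}\in I\})>0$.

**THEOREM 4.** *Assume (1.11) and (1.12). If (1.14) holds, maximum likelihood is Fisher consistent at every distribution with a Lebesgue density. If (1.14) fails, the densities at which it is Fisher consistent are nowhere dense in the set of all densities with the $L^1$-distance.*

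**REMARK 2.** The criterion involves only the coarsening mechanism. If any two nonempty patterns which are possible at $y$ intersect, then $v_J(y)=1-p_\emptyset(y)$ for each of them. For $d=2$, the patterns of positive probability have
$$v_{12}=1-p_\emptyset,\qquad v_i=(1-p_\emptyset)\,\frac{p_i}{p_1+p_2},\quad i=1,2.$$
Here are some consequences.

(a) For $d=1$, condition (1.14) always holds.

(b) For missing coordinates it holds in any dimension if the patterns are nested, or if the data are missing completely at random. If $d=2$ and each coordinate is sometimes the only one observed, it holds *only* for data missing completely at random. Indeed, $p_i$ depends on $y_i$ alone, and (1.14) forces $p_1$ and $p_2$ to be constant.

(c) If two lifetimes are right censored by one common time $C$, then $v_i(y)=\Pr(C\ge y_i)$ on the sets of pattern $\{i\}$, and (1.14) holds.

(d) Let them instead be censored by independent times with continuous distribution functions $G_1,G_2$ on $[0,1]$. Fix $y_1$ with $0<G_1(y_1)<1$. Then $v_1$ tends to 0 as $G_2(y_2)\downarrow0$ and equals $1-G_1(y_1)$ at $y_2=1$. So (1.14) fails.

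(e) For current status data with a continuous mark, $\pi(t,z)=G(t)$, where $G$ is the continuous distribution function of the inspection time. The singular sets are segments $[0,C)\times\{z\}$. Hence (1.10) fails whenever $P(S)>0$, in agreement with Maathuis and Wellner (2008).

**REMARK 3.** For an exact maximizer $\hat\Gamma$, the numbers $\hat w_\nu=1/f_n(x_\nu,\hat\Gamma)$ satisfy the gradient inequality of Lindsay (1983), which is (1.10) in Pfanzagl (1990):
$$\frac1n\sum_{x_\nu\in R}\hat w_\nu k(x_\nu,y)+\sum_{x_\nu\in S}\hat w_\nu k(x_\nu,y)\le1\quad\text{for all }y.$$
Condition (1.4) is what remains of this inequality in the limit. The first sum becomes an integral, while the second keeps a bounded number of nonzero terms.

Two tools below are borrowed. Lemma 1 is of a known type; compare the Proposition in Pfanzagl (1990) and the numeraire of Larsson, Ramdas and Ruf (2025). The comparison of the estimator with a midpoint, in the proof of Theorem 1, is Pfanzagl's. Unlike him, we do not consider sieves or nuisance parameters. Our constants $a$ and $\delta$ depend on $P$.

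## 2. Proofs

We write $P_n$ for the empirical measure. All suprema below are suprema of Borel functions over standard Borel spaces, hence universally measurable, and we pass to Borel versions when needed. Selections are provided by the Jankov–von Neumann theorem: a Borel subset of a product of standard Borel spaces has a universally measurable selection on its projection [Kechris (1995), 18.1 and 21.10].

**LEMMA 1.** *Let $C$ be a convex set of nonnegative functions which is bounded in $L^1(P)$, is closed under a.e. convergence and contains a positive function. Then there is a unique positive $h_0\in C$ with $P(h/h_0)\le1$ for all $h\in C$.*

**PROOF.** By Komlós (1967), every sequence in $C$ has a subsequence whose arithmetic means converge a.e. The limit lies in $C$. For $\tau>0$ the functions $\log(h+\tau)$, $h\in C$, are uniformly integrable. By concavity, $P\log(h+\tau)$ therefore attains its maximum at some $h_\tau\in C$.

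Let $h\in C$ and $\rho:=(h+\tau)/(h_\tau+\tau)$. For $0<u\le\frac12$, the function $u^{-1}\log(1+u(\rho-1))$ has nonpositive integral and is bounded below by $-2\log2$. Letting $u\downarrow0$, Fatou's lemma gives $P(\rho)\le1$.

Let $h_0$ be an a.e. limit of arithmetic means of a subsequence of $h_{1/i}$, $i\in\mathbb N$. For $1/i\le\tau$ we have $P(h/(h_{1/i}+\tau))\le1$. Convexity and Fatou's lemma give $P(h/(h_0+\tau))\le1$. Now let $\tau\downarrow0$. Taking $h$ positive shows that $h_0>0$ a.e.

If $h_0'$ is another solution, then $P(h_0/h_0'+h_0'/h_0)\le2$, whence $h_0'=h_0$ a.e. □

**PROOF OF THE PROPOSITION.** (i) Choose $r$ such that the sets $A_y$ shatter no $r$ points. We show that for $P^r$-a.a. $z\in S^r$ no set $A_y$ contains all of $z_1,\dots,z_r$.

Otherwise there are a Borel set $H\subset S^r$ with $P^r(H)>0$ and a Borel map $\theta:H\to Y$ such that $z_i\in A_{\theta(z)}$ for all $z\in H$ and all $i$. Take $2r$ independent observations $z_i^0,z_i^1$, $i=1,\dots,r$. For $e\in\{0,1\}^r$ put $z^e:=(z_1^{e_1},\dots,z_r^{e_r})$. By $r$ applications of the Cauchy–Schwarz inequality, all $z^e$ lie in $H$ with probability at least $P^r(H)^{2^r}>0$.

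The set $A_{\theta(z^e)}\cap S$ is null, and the points $z_i^{1-e_i}$ are independent of $z^e$. So, almost surely on the event just described, $A_{\theta(z^e)}$ contains $z_i^1$ if and only if $e_i=1$. Thus $z_1^1,\dots,z_r^1$ are shattered, a contradiction.

(ii) By (i), the constant $1/r$ belongs to $W(1)$. This set is convex, and it is closed under a.e. convergence by Fatou's lemma. Write $R=\bigcup_iA_{y_i}$. Put $q:=\sum_i2^{-i}k(\cdot,y_i)$ on $R$ and $q:=\sup_yk(\cdot,y)$ on $S$. Then $q>0$ a.e., and (1.4) with $j=0$ and $j=1$ gives $P(wq)\le2$ for $w\in W(1)$. Apply Lemma 1 to $\{wq:w\in W(1)\}$. □

The next lemma bounds the fitted values of every $\Gamma$ from above. The one after it shows that the values $1/w_0$ can nearly be attained.

**LEMMA 2.** *Let $w\in W(c)$ be bounded and $\varepsilon>0$. It is exponentially certain that*
$$P_n\big(w\,f_n(\cdot,\Gamma)\big)\le\Gamma(c)+\varepsilon\quad\text{for all }\Gamma\in\mathscr G.$$

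**PROOF.** The sets $R\cap\{w>u\}\cap\{k(\cdot,y)>t\}$ form a VC class. By the inequality of Vapnik and Chervonenkis (1971), the supremum of $|P_n-P|$ over this class is, with exponential certainty, below any given positive number. Integrating over $u$ and $t$, it is exponentially certain that
$$P_n(1_Rw\,k(\cdot,y))\le P(1_Rw\,k(\cdot,y))+\varepsilon\quad\text{for all }y.$$
The singular points of the sample satisfy (1.4) almost surely. Hence
$$P_n(1_Rw\,k(\cdot,y))+\sum_{x_\nu\in S}w(x_\nu)k(x_\nu,y)\le c(y)+\varepsilon\quad\text{for all }y.$$
Integrate with respect to $\Gamma$. □

**LEMMA 3.** *Let $\varepsilon\in(0,1)$. It is exponentially certain that there is $\Gamma^*\in\mathscr G$, depending on the sample, with $w_0(x_\nu)f_n(x_\nu,\Gamma^*)\ge1-\varepsilon$ for all but at most $\varepsilon n$ indices $\nu$.*

**PROOF.** (i) A *rule* consists of an integer $j\ge0$, a bounded probability density $\varphi$ with respect to $P^j$ which vanishes off $S^j$, and a Borel map $\theta:X^j\to Y$. For $j=0$ it is just a point of $Y$. To a rule we attach the bounded function
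$$g(x):=\begin{cases}\displaystyle\int k(x,\theta(z))\,\varphi(z)\,P^j(dz),&x\in R,\\[2mm] \displaystyle\sum_{i=1}^j\int k(x,\theta(z^{i,x}))\,\varphi(z^{i,x})\,P^{j-1}(dz),&x\in S,\end{cases}$$
where $z^{i,x}$ is $z$ with $x$ inserted in position $i$. For $w\ge0$, Fubini's theorem gives
$$P(wg)=\int\Big[\int_Rw\,k(\cdot,\theta(z))\,dP+\sum_{i=1}^jw(z_i)k(z_i,\theta(z))\Big]\varphi(z)\,P^j(dz).$$
It follows that
$$w\in W(1)\iff P(wg)\le1\text{ for all rules.}\tag{2.1}$$
Indeed, if (1.4) with $c=1$ fails on a set of positive $P^j$-measure, let $\varphi$ be the normalized indicator of this set and let $\theta$ select a violating point $y$. Then $P(wg)>1$.

(ii) Let $\mathscr C$ be the convex hull of the functions $g$. We claim that the constant 1 lies in the $L^1(P)$-closure of the convex set
$$\{h\in L^1(P):\ h\le w_0g\text{ for some }g\in\mathscr C\}.$$
If not, the Hahn–Banach theorem provides a bounded function $\chi$ which strictly separates 1 from this set. The set contains 0 and is stable under subtraction of nonnegative integrable functions. So $\chi\ge0$, and after rescaling,
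$$P(\chi w_0g)\le1<P(\chi)\quad\text{for all }g\in\mathscr C.$$
By (2.1), $\chi w_0\in W(1)$, which contradicts (1.5).

We may therefore choose first $g\in\mathscr C$ and then $\tau>0$ such that
$$P\{w_0(g-\tau)<(1-\varepsilon)(1+\tau)\}<\varepsilon.\tag{2.2}$$

(iii) For a single rule and $n>j$, define the random measure
$$\Lambda_n:=\frac{(n-j)!}{n!}\sum\varphi(x_{\nu_1},\dots,x_{\nu_j})\,\delta_{\theta(x_{\nu_1},\dots,x_{\nu_j})},$$
where the sum runs over ordered tuples of distinct indices and $\delta_y$ is the unit mass at $y$. Fix $\nu$ and condition on $x_\nu$.

If $x_\nu\in R$, the tuples containing $\nu$ contribute nothing. Then $f_n(x_\nu,\Lambda_n)$ is $1-j/n$ times a $U$-statistic of order $j$ in the other observations, with mean $g(x_\nu)$.

If $x_\nu\in S$, keep only the tuples containing $\nu$. Since $n\cdot(n-j)!/n!=(n-j)!/(n-1)!$, we find that $f_n(x_\nu,\Lambda_n)$ is at least a sum of $j$ $U$-statistics of order $j-1$ in the other observations. This sum has mean $g(x_\nu)$.

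Finally, $\Lambda_n(Y)$ is a $U$-statistic with mean 1. All these statistics have kernels bounded by $\sup\varphi$. By Hoeffding (1963), Section 5, deviations of a given size from their means have exponentially small probability, uniformly in $x_\nu$. After a union bound over $\nu$, it is exponentially certain that
$$\Lambda_n(Y)\le1+\tau\quad\text{and}\quad f_n(x_\nu,\Lambda_n)\ge g(x_\nu)-\tau\ \text{ for all }\nu.$$

For the function $g$ in (2.2), the same holds with the corresponding convex combination of measures $\Lambda_n$. Let $\Gamma^*$ be any probability measure above $\Lambda_n/(1+\tau)$. It is exponentially certain that at most $\varepsilon n$ observations fall into the set in (2.2), and the lemma follows. □

**PROOF OF THEOREM 1.** (i) Let $\varepsilon\le\frac12$, and choose $L$ with $P\{w_0>L\}<\varepsilon$. With $\Gamma^*$ from Lemma 3 and $\Gamma\in\mathscr G_n(s)$, put
$$r_\nu:=w_0(x_\nu)f_n(x_\nu,\Gamma),\qquad r_\nu^*:=w_0(x_\nu)f_n(x_\nu,\Gamma^*).$$
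By (1.3) the supremum in (1.1) is a.s. positive, so $r_\nu>0$. Call $\nu$ *good* if $r^*_\nu\ge1-\varepsilon$ and $w_0(x_\nu)\le L$. Apply Lemma 3, and Lemma 2 with $w=w_0\wedge L$. It is exponentially certain that at most $2\varepsilon n$ indices are not good and that, for all $\Gamma$,
$$\sum_{\rm good}(r_\nu-1)\le3\varepsilon n.\tag{2.3}$$

Comparing $\Gamma$ with $\frac12(\Gamma+\Gamma^*)$ in (1.1) gives
$$\sum_1^n\log\frac{2r_\nu}{r_\nu+r^*_\nu}\ge-ns.\tag{2.4}$$
Every term is at most $\log2$. A good term is at most $\log(2r_\nu/(1+r_\nu))-\log(1-\varepsilon)$. Moreover,
$$2\log\frac{2t}{1+t}=\log t+\log(1-\psi(t))\le t-1-\psi(t).$$
Inserting these bounds into (2.4), and using (2.3) and $\psi\le1$, we obtain
$$\frac1n\sum_1^n\psi(r_\nu)\le2s+5\varepsilon+4\varepsilon\log2-2\log(1-\varepsilon)\le2s+12\varepsilon.$$
Since $\varepsilon$ is arbitrary, this is the first part of (1.6).

(ii) The functions $m(\cdot,\Gamma)$ are averages of indicators of the sets in (1.2), so they form a Glivenko–Cantelli class. A bounded continuous function of finitely many such classes is again such a class [van der Vaart and Wellner (2000), Theorem 3]. Hence
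$$\sup_\Gamma\big|(P_n-P)\big(1_R\,\psi((w_0\wedge L)\,m(\cdot,\Gamma))\big)\big|$$
tends to 0 in mean. Changing one observation changes it by at most $1/n$. By the bounded differences inequality [McDiarmid (1989)], it is below $\varepsilon$ with exponential certainty. Removing the truncation at $L$ costs at most $\varepsilon$ under $P$ and, with exponential certainty, at most $\varepsilon$ under $P_n$. The second part of (1.6) now follows from the first. □

**LEMMA 4.** *Let $w\in W(c)$ and $t<P(w/w_0)$. There is $s>0$ such that, with exponential certainty, $\Gamma(c)>t$ for all $\Gamma\in\mathscr G_n(s)$.*

**PROOF.** Replace $w$ by $w\wedge L\wedge Lw_0$, with $L$ so large that $P(w/w_0)>t$ still holds. Put $r:=w_0f_n(\cdot,\Gamma)$. Since $(1-r)^+\le2\psi(r)^{1/2}$,
$$P_n(wf_n(\cdot,\Gamma))=P_n(rw/w_0)\ge P_n(w/w_0)-2L\,(P_n\psi(r))^{1/2}.$$
By Lemma 2 and Theorem 1, it is exponentially certain that all $\Gamma\in\mathscr G_n(s)$ satisfy
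$$\Gamma(c)\ge P(w/w_0)-2\varepsilon-2L(2s+\varepsilon)^{1/2}.$$
Take $s$ and $\varepsilon$ small. □

**PROOF OF THEOREM 2.** (i) For each $\Gamma_1\notin\mathscr L(P)$ there are $c$, $w\in W(c)$ and $t$ with $\Gamma_1(c)<t<P(w/w_0)$. If $V\supset\mathscr L(P)$, finitely many of the open sets $\{\Gamma:\Gamma(c)<t\}$ cover the compact set $\mathscr G\setminus V$. Lemma 4 gives (a). Since $\mathscr G_n(s)\ne\emptyset$ for $s>0$, it follows that $\mathscr L(P)\neq\emptyset$.

(ii) Let $\Gamma_1\in\mathscr L(P)$, let $h$ be continuous on $Y$, and let $s,\varepsilon>0$. We show that, with exponential certainty,
$$\Gamma(h)<\Gamma_1(h)+\varepsilon\quad\text{for some }\Gamma\in\mathscr G_n(2s).\tag{2.5}$$
We may assume $0\le h\le1$. Put $c:=1+sh$ and consider the kernel $k'(x,y):=k(x,y)/c(y)$. It has the same class of level sets as $k$, and the same $R$ and $S$. Mark the objects belonging to $k'$ with a prime. Then $W'(1)=W(c)$ and $W'(1/c)=W(1)$.

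Since $w_0'\in W(c)$, Jensen's inequality and (1.7) give
$$P(w_0/w_0')\ge\frac1{P(w_0'/w_0)}\ge\frac1{\Gamma_1(c)}.$$
Apply Lemma 4 to $k'$ and $w_0\in W'(1/c)$. There is $s'\in(0,s]$ such that, with exponential certainty, all $\Gamma'\in\mathscr G'_n(s')$ satisfy
$$\Gamma'(1/c)>1/(\Gamma_1(c)+s\varepsilon).$$

For such a $\Gamma'$ put $\Gamma(dy):=\Gamma'(dy)/(c(y)\Gamma'(1/c))$. Then $\Gamma(c)=1/\Gamma'(1/c)$, whence $\Gamma(h)<\Gamma_1(h)+\varepsilon$. Further, $m(\cdot,\Gamma)\ge m'(\cdot,\Gamma')$ and $k'\ge e^{-s}k$. So $\Gamma\in\mathscr G_n(s+s')$, which proves (2.5).

(iii) Let $\Gamma_1\in V\cap\mathscr L(P)$. There are a continuous map $h:Y\to\mathbb R^l$ with Euclidean norm $|h|\le1$, and $\varepsilon>0$, such that $|\Gamma(h)-\Gamma_1(h)|<3\varepsilon$ implies $\Gamma\in V$. Fix a finite $\varepsilon$-net of the unit sphere.

The set $\mathscr G_n(2s)$ is convex. If it misses $V$, there is a unit vector $e$ with $\langle e,\Gamma(h)-\Gamma_1(h)\rangle\ge3\varepsilon$ for all its elements $\Gamma$. The same then holds, with $\varepsilon$ in place of $3\varepsilon$, for some $e$ in the net. By (2.5), applied to the finitely many functions $\langle e,h\rangle$, this has exponentially small probability. This proves (b). □

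**PROOF OF THE COROLLARY.** Since $\mathscr L(P)$ is closed, (i) follows from Theorem 2(a).

Let $\Gamma\in\mathscr L(P)$, and let $V_i$ be the open ball of radius $1/i$ around $\Gamma$ in a metric for $\mathscr G$. By Theorem 2(b) there are $n_1<n_2<\cdots$ such that, for $n\ge n_i$, the set $\mathscr G_n(1/i)$ misses $V_i$ with probability at most $n^{-2}$. For $n_i\le n<n_{i+1}$ select $\Gamma^{(n)}$ in $\mathscr G_n(1/i)$, and in $V_i$ when possible. The Borel–Cantelli lemma gives (ii).

By Theorems 1 and 2(b) there is a sequence $\Gamma_i\to\Gamma$ with $\int_R\psi(w_0m(\cdot,\Gamma_i))\,dP\to0$. Under the assumption of (iii), $m(\cdot,\Gamma_i)\to m(\cdot,\Gamma)$ a.e. on $R$. This gives (iii). □

The sufficiency parts of Theorems 3 and 4 use the following consequence of the uniqueness of $w_0$.

(2.6) Suppose that $w\in W(1)$ is positive, and that $P(w'/w)\le\Gamma(c)$ for all $c$ and all $w'\in W(c)$. Then $w=w_0$ and $\Gamma\in\mathscr L(P)$.

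In both cases we shall take $w(x)=1/\Gamma(K_x)$ on $R$. With $D(y):=\int_Rw'k(\cdot,y)\,dP$, we then have
$$\int_R(w'/w)\,dP=\Gamma(D).\tag{2.7}$$

**PROOF OF THEOREM 3.** Put $\bar\pi(x):=\sup\{\pi(y):y\in K_x\}$.

(i) Assume $\pi\le1$ and (1.10). Let $w(x):=1/\Gamma_0(K_x)$ on $R$ and $w:=1-\bar\pi$ on $S$. By (1.9), $w\in W(1)$. On $\{\xi\in S\}$ we have $w(\xi)=1-\pi(\eta)>0$ a.s.

For $w'\in W(c)$, (1.4) gives $D\le c$, and $w'(\xi)\le c(\eta)-D(\eta)$ a.s. on $\{\xi\in S\}$. Given $\eta$, this event has probability $1-\pi(\eta)$. Hence
$$\int_S(w'/w)\,dP\le\Gamma_0(c-D).$$
Now apply (2.7) and (2.6).

(ii) Let $\Gamma_0\in\mathscr L(P)$. By part (iii) of the Corollary, $w_0(x)=1/\Gamma_0(K_x)$ a.e. on $R$. So (1.4) gives $\pi\le1$, and $0<w_0\le1-\bar\pi$ a.e. on $S$.

Define $\pi^\circ$ like $\pi$, with the interior of $K_x$ in the numerator. By Fatou's lemma $\pi^\circ$ is lower semicontinuous. We have $\pi^\circ\le\pi$, with equality $\Gamma_0$-a.e. by (1.8).

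Let $S_\varepsilon:=\{x\in S:\bar\pi(x)\le1-\varepsilon\}$. The sets $K_x$, $x\in S_\varepsilon$, lie in the closed set $F:=\{\pi^\circ\le1-\varepsilon\}$. By (1.9), the indicator of $S_\varepsilon$ belongs to $W(c)$ whenever $c\ge1$ on $F$. Taking the infimum over such $c$ in (1.7),
$$\int_{S_\varepsilon}w_0^{-1}\,dP\le\Gamma_0(F)\le\Gamma_0\{\pi<1\}.$$
Letting $\varepsilon\downarrow0$, we obtain
$$\Gamma_0\{\pi<1\}\ge\int_S\frac{dP}{w_0}\ge E\,\frac{1\{\xi\in S\}}{1-\bar\pi(\xi)}\ge E\,\frac{1\{\xi\in S\}}{1-\pi(\eta)}=\Gamma_0\{\pi<1\}.$$
Equality holds throughout, and this implies (1.10). □

**PROOF OF THEOREM 4.** Let $\eta$ have a law $\Gamma$ with a Lebesgue density, and let $P$ be the resulting law of the observation. Exactly observed coordinates have continuous distributions, while every open box contains a rational point. So, up to null sets, $R$ consists of the observations of pattern $\emptyset$. On $R$ we have $P(dI)=\Gamma(I)\lambda_\emptyset(dI)$. Almost surely, independent singular observations with a common point have pairwise disjoint patterns.

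Sums over $J$ below extend over nonempty patterns, and terms with $p_J(y)=0$ are omitted. Since $\sum_Jp_J(y)=1-p_\emptyset(y)$, the first-order condition for (1.13) reads
$$\sum_Jp_J(y)\,b_J/v_J(y)\le\|b\|\quad\text{for all }b\ge0.\tag{2.8}$$

(i) Assume (1.14). Fix $J\ne\emptyset$ and $u$. Discard every $I$ which contains a box $Q$ with rational vertices such that $\lambda_J(u,\{I':I'\supset Q\})=0$. This removes a $\lambda_J(u,\cdot)$-null set. Any two points of a remaining $I$ lie in a common rational box $Q\subset I$, so (1.14) applies to them. Hence, for $P$-a.a. $x$ of pattern $J$, the function $v_J$ is a positive constant on $K_x$.

Let $w(x)$ be this constant, and let $w(x):=1/\Gamma(K_x)$ on $R$. In (1.4) the integral is at most $p_\emptyset(y)$, and the sum is at most $\|v(y)\|\le1-p_\emptyset(y)$. So $w\in W(1)$.

(ii) Let $w'\in W(c)$. Let $b_J(y)$ be the conditional expectation of $w'(\xi)$ given $\eta=y$ and pattern $J$, with $b_J(y):=0$ if $p_J(y)=0$. We claim that
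$$D(y)+\|b(y)\|\le c(y)\quad\text{for }\Gamma\text{-a.a. }y.\tag{2.9}$$

Let $J_1,\dots,J_j$ be pairwise disjoint and nonempty. Draw $\xi_1,\dots,\xi_j$ conditionally independently from (1.11), given the same $\eta$. Let $M$ be their joint law, restricted to the event that the patterns are $J_1,\dots,J_j$. Put $\mu_i(du,dI):=du\,\lambda_{J_i}(u,dI)$. These measures are $\sigma$-finite, because the boxes containing a given rational point have mass at most 1.

Since the $J_i$ are disjoint and $\Gamma$ has a density, $M$ is absolutely continuous with respect to $\mu_1\otimes\dots\otimes\mu_j$. On pattern $J_i$, the measure $P$ has a $\mu_i$-density. This density is positive at the $i$th coordinate $M$-a.e., since the marginals of $M$ are bounded by $P$. Therefore $M\ll P^j$.

So (1.4) applies to $(\xi_1,\dots,\xi_j)$ with $y=\eta$. It gives $D(\eta)+\sum_iw'(\xi_i)\le c(\eta)$ a.s. on the event considered. Taking conditional expectations given $\eta$ and the patterns proves (2.9).

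By (2.7), (2.8) and (2.9),
$$P(w'/w)=\int\Big[D(y)+\sum_Jp_J(y)\frac{b_J(y)}{v_J(y)}\Big]\Gamma(dy)\le\Gamma(c).$$
By (2.6), $\Gamma\in\mathscr L(P)$. This proves the first assertion.

(iii) Now suppose that the densities at which Fisher consistency holds are dense in some nonempty open set of densities. We derive (1.14). Let $J_0\ne\emptyset$, $y_{J_0}=y'_{J_0}$ and
$$\sigma:=\lambda_{J_0}\big(y_{J_0},\{I:y_{J_0^c}\in I,\ y'_{J_0^c}\in I\}\big)>0.$$
Note that $p_{J_0}(y)\ge\sigma$ and $p_{J_0}(y')\ge\sigma$.

For $\rho>0$ let $N$ and $N'$ be the closed $\rho$-neighborhoods of $y$ and $y'$ in $Y$, in the maximum norm. Choose nondegenerate closed cubes $B\subset N$ and $B'\subset N'$ whose projections on each axis are disjoint. Let $U$ and $U'$ be the uniform distributions on them.

Fix $\Gamma_1$ in the open set. For a small $\tau>0$, not depending on $\rho$, the measure $(1-2\tau)\Gamma_1+\tau U+\tau U'$ also lies in that set. Choose $\Gamma$ within $L^1$-distance $\rho$ of this measure such that $\Gamma\in\mathscr L(P)$. Here $\Gamma$, $P$ and $w_0$ depend on $\rho$, and we shall let $\rho\to0$. By part (iii) of the Corollary, $w_0(x)=1/\Gamma(K_x)$ a.e. on $R$.

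(iv) For $J\ne\emptyset$ define two sets of observations of pattern $J$:
$$T_J:=\{(u,I):u\in N_J,\ I\supset N_{J^c}\},\qquad E_J:=\{(u,I):u\in B_J\},$$
where the subscripts on $N$ and $B$ denote projections. Let $a_J$ be the $P$-essential supremum of $w_0$ on $T_J$, and 0 if $T_J$ is null. Define $T_J'$, $E_J'$ and $a_J'$ in the same way from $N'$ and $B'$.

Observations taken from sets $T_J$ with pairwise disjoint $J$ have a common point in $N$. At every point of $N$, the integral in (1.4) for $w_0$ is at least $\lambda_\emptyset\{I:I\supset N\}$. As the boxes $I$ are open,
$$\|a\|\le1-\lambda_\emptyset\{I:I\supset N\}\longrightarrow1-p_\emptyset(y).\tag{2.10}$$

The sets $K_x$, $x\in E_J$, lie in the closed set $F:=\bigcup_i\{z:z_i\in B_{\{i\}}\}$. This set contains $B$, misses $B'$ and has Lebesgue measure tending to 0. Hence $\Gamma(F)\to\tau$. The function $\sum_Jv_J(y)1_{E_J}$ belongs to $W(c)$ whenever $c\ge1-p_\emptyset(y)$ on $F$. So (1.7) gives
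$$\sum_Jv_J(y)\int_{E_J}\frac{dP}{w_0}\le(1-p_\emptyset(y))\,\Gamma(F).\tag{2.11}$$

Next apply (1.12) with the boxes belonging to a fixed radius $\rho_0\geq\rho$, and then let $\rho_0\downarrow0$. Using again that the boxes $I$ are open, we obtain
$$\liminf P(E_J\cap T_J)\ge\tau p_J(y),\qquad\liminf P(E'_{J_0}\cap T'_{J_0}\cap T_{J_0})\ge\tau\sigma.\tag{2.12}$$
For the second relation, note that $N_{J_0}=N'_{J_0}$, and take for $Q$ the smallest box containing the projections of both neighborhoods on the coordinates in $J_0^c$.

(v) Pass to a sequence $\rho\to0$ along which $a\to\bar a$ and $a'\to\bar a'$. From (2.11) and (2.12) we get the first of the following inequalities, and from (2.8) and (2.10) the second:
$$\sum_Jp_J(y)\frac{v_J(y)}{\bar a_J}\le\sum_Jp_J(y),\qquad\sum_Jp_J(y)\frac{\bar a_J}{v_J(y)}\le\sum_Jp_J(y).$$
Since $t+1/t>2$ for $t\ne1$, adding them shows that $\bar a_J=v_J(y)$ whenever $p_J(y)>0$. Likewise, $\bar a'_J=v_J(y')$ whenever $p_J(y')>0$.

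On $T'_{J_0}\cap T_{J_0}$, the function $w_0$ is a.e. bounded by both $a_{J_0}$ and $a'_{J_0}$. Therefore
$$\int_{E'_{J_0}}\frac{dP}{w_0}\ge\frac{P(E'_{J_0}\cap T'_{J_0})}{a'_{J_0}}+P(E'_{J_0}\cap T'_{J_0}\cap T_{J_0})\Big(\frac1{a_{J_0}}-\frac1{a'_{J_0}}\Big)^+.$$
Insert this into the analogue of (2.11) for $y'$, bound the other terms as before, and pass to the limit. After division by $\tau$ we find
$$1-p_\emptyset(y')+\sigma\,v_{J_0}(y')\Big(\frac1{v_{J_0}(y)}-\frac1{v_{J_0}(y')}\Big)^+\le1-p_\emptyset(y').$$
Thus $v_{J_0}(y)\ge v_{J_0}(y')$. Interchanging $y$ and $y'$ gives equality, which is (1.14). □
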